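\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,stmaryrd}
\usepackage[numbers]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{theorem}{Theorem}

\newcommand{\K}{{\sf K}}
\newcommand{\R}{{\sf R}}
\newcommand{\D}{{\sf D}}
\newcommand{\CK}{{\sf C}}
\newcommand{\E}{{\sf E}}
\newcommand{\X}{{\sf X}}
\newcommand{\All}{{\sf All}\,}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\pos}[1]{\llbracket #1\rrbracket}
\newcommand{\aw}{\rightsquigarrow}
\newcommand{\lab}{\mathrm{lab}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\title{How Awareness Spreads: A Complete and Decidable Logic\\ of Full-Information Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If agent awareness is knowledge of existence, then communication changes it, and it in turn determines who can communicate. The paper studies this process for commonly known protocols in which agents pass on all they know and do not select among their contacts. The population is unknown and may be infinite. The main result is a sound and complete logical system for knowledge, common knowledge, and de re and de dicto awareness after any bounded protocol of this kind and after exhaustive conversation. The logic is decidable and {\sc Tower}-complete. In contrast, the static logic of agent awareness becomes undecidable when it is extended by the distributed knowledge of all agents present.
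\end{abstract}

\section{Introduction}

A rescue drone hears of a lost hiker from another drone. A new node of a peer-to-peer network finds its peers by querying the few addresses that it was given. A detective compares two statements, works out who else was at the scene, and goes on to question that person. In each case, an agent {\em becomes} aware of another agent through communication. The process feeds on itself, because each newly discovered agent is someone new to talk to.

Awareness is usually modelled by a separate component of an epistemic model~\cite{fh87,bc21}, which is changed by separate operations~\cite{vv10}. \citet{np25} define it from knowledge instead. An agent is aware of another one {\em de re} if the latter is present in every world that she considers possible. She is aware {\em de dicto} of someone with a given property if each of these worlds contains an agent with that property. Naumov and Pavlova axiomatise these notions for agents who do not communicate. On their account, the ordinary dynamics of knowledge should already determine how awareness spreads. We ask what the resulting laws are and whether they are decidable.

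There is reason to expect a negative answer. An agent who has questioned her acquaintances knows, de re, who {\em their} acquaintances are. Thus, a part of the awareness graph stays fixed while the possible world varies. Such two-dimensional structures are a standard source of undecidability, especially together with common knowledge~\cite{gkwz03}.

We consider protocols built from two kinds of steps: asking everyone of whom one is aware, and hearing from everyone who is aware of one. Steps can be chained, combined, and nested, so that agents discovered by inference take part in later steps. We also consider conversation that continues until nobody learns anything, and a census of all agents present. The language has knowledge, common knowledge, and both forms of awareness after each protocol. We prove the following.
\begin{enumerate}
\item The logic has a sound and complete axiomatisation. All interaction between protocols is captured by two axiom schemes with a common decidable side condition (Theorems~\ref{soundness} and~\ref{completeness}).
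\item The logic is decidable and {\sc Tower}-complete. The lower bound needs neither common knowledge nor any steps other than asking (Theorem~\ref{complexity}).
\item The logic of~\cite{np25} extended by one modality, the distributed knowledge of all agents present, is undecidable. Its validities over finite models are not recursively enumerable (Theorem~\ref{undecidability}). This modality differs from our census only in that the agents are not told that nobody else is present.
\end{enumerate}
All protocols are commonly known, messages carry the sender's entire knowledge, and contacts are not selected by their properties. As in~\cite{np25}, the language has no names, equality, or counting, and a model may have infinitely many agents. Completeness is for single formulae.

The closest logics of communication are those of resolving distributed knowledge~\cite{aw17,bdl26} and of reading the information of other agents~\cite{bs20}. They have a fixed finite set of named agents, and the communicating parties are named in the formula. Contacts that grow by being passed on appear in resource discovery~\cite{hll99} and in dynamic gossip~\cite{deprs19}, where the contact graph is a primitive. Groups of uncertain membership go back at least to~\cite{gh93}. \citet{bcr21} axiomatise their common and distributed knowledge, for groups that are not defined relative to an agent. \citet{slg13} study announcements among indexically described friends. Two-variable term-modal logic is decidable in the setting of~\cite{pr19}, but it has no means of pooling knowledge. To the best of our knowledge, there is no earlier completeness or decidability theorem for pooling knowledge, in an unbounded population, along links that are themselves defined by knowledge.

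Our main construction turns an abstract Kripke frame into an epistemic model. It shares its outline with the unravelling used for distributed knowledge~\cite{fhv92} and with the matrix technique~\cite{nt23,np25}. The new idea is to seat the agents of every world at the elements of one free group. Each protocol then reaches the same seats in all worlds, and awareness by inference becomes an explicit operation on sets of seats. The filtration that follows combines derivatives of languages~\cite{b64}, views in anonymous networks~\cite{yk96}, and the filtration for products with S5~\cite{gs98}.

\section{Running Example}

Ann and Ben guard a warehouse and are aware of each other. Ann sees an open gate and Ben hears a noise. Either observation has an innocent explanation, but together they can only mean that Cal, the local burglar, has come. Cal has brought a driver, Dee.

There are four worlds. All four agents are present in the actual world $w_1$. In world $w_2$, Cal has come alone. In worlds $w_3$ and $w_4$, only the guards are present. Ann cannot distinguish $w_1$, $w_2$, and $w_3$. Ben cannot distinguish $w_1$, $w_2$, and $w_4$. There is no other uncertainty.

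Neither guard is aware of a burglar, de re or de dicto. Nor is either of them aware of someone who is aware of a burglar, and so on. In the terminology of~\cite{np25}, Cal is a ``ghost''. Yet, once Ann questions Ben, only $w_1$ and $w_2$ remain possible for her, and she is de re aware of Cal. She can now question Cal, rule out $w_2$, and become aware of Dee. Note that Ann's awareness of Cal was not passed on to her, because Ben did not have it.

Below, we define protocols, the language, and the axioms, and then prove soundness and completeness. The last two technical sections deal with complexity and undecidability.

\section{Epistemic Models and Protocols}

We use the models of~\cite{np25}, with a countably infinite set of propositional variables.

\begin{definition}
An epistemic model is a tuple $(W,\mathcal A,P,\sim,\pi)$, where $W$ is a set of worlds, $\mathcal A$ is a set of agents, $P\subseteq\mathcal A\times W$ is a presence relation, $\sim_a$ is an equivalence relation on $P_a=\{w\mid aPw\}$ for each agent $a$, and $\pi(p)\subseteq P$ for each variable $p$. We write $P_w$ for $\{a\mid aPw\}$.
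\end{definition}

\begin{definition}
A {\bf\em bounded protocol} is a finite nonempty set of finite words of bounded steps. A {\bf\em bounded step} is an expression $\gamma^+$ or $\gamma^-$, where $\gamma$ is a bounded protocol. There are two more protocols, $\infty$ and $\Omega$, and four more steps, $\infty^\pm$ and $\Omega^\pm$.
\end{definition}

The recursion starts from the idle protocol $\iota=\{\epsilon\}$, where $\epsilon$ is the empty word. We identify a word $x$ with the set $\{x\}$ and concatenate sets of words elementwise. The {\em converse} $\bar x$ of a word is obtained by reversing the order and the signs of its steps.

Informally, $\gamma^+x$ says: carry out $\gamma$, and ask everyone of whom you are then aware what they know after $x$. The word $\gamma^-x$ says: everyone who is aware of you after $\gamma$ tells you what they know after $\gamma$ and after $x$. A set of words says: do all of these. Protocol $\infty$ is exhaustive conversation and $\Omega$ is the census.

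A {\em refinement} is a family of equivalence relations ${\equiv_a}\subseteq{\sim_a}$ on the sets $P_a$. It is {\em stable} if, whenever $b$ is present throughout the $\equiv_a$-class of $w$, this class is also the $\equiv_b$-class of $w$.

\begin{definition}\label{protocol semantics}
Each protocol $\gamma$ determines a refinement $\sim^\gamma$ and two relations on each set $P_w$. We write $a\aw^{\gamma^+}_w b$ if $b$ is present throughout the $\sim^\gamma_a$-class of $w$. Relation $\aw_w^{\gamma^-}$ is the converse of $\aw_w^{\gamma^+}$. For $w,u\in P_a$ and bounded $\gamma$ and $x$,
\begin{enumerate}
\item $w\sim^\epsilon_a u$ if $w\sim_a u$,
\item $w\sim^{\gamma^+x}_a u$ if $w\sim^\gamma_a u$ and $w\sim^x_b u$ for each $b$ such that $a\aw^{\gamma^+}_w b$,
\item $w\sim^{\gamma^-x}_a u$ if $w\sim^\gamma_b u$ and $w\sim^x_b u$ for each $b$ such that $b\aw^{\gamma^+}_w a$ or $b\aw^{\gamma^+}_u a$,
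\item $w\sim^\gamma_a u$ if $w\sim^y_a u$ for each $y\in\gamma$,
\item $\sim^\infty_a$ is the transitive closure of the union of $\equiv_a$ over all stable refinements $\equiv$,
\item $w\sim^\Omega_a u$ if $P_w=P_u$ and $w\sim_b u$ for each $b\in P_w$.
\end{enumerate}
\end{definition}

If $a\aw^c_w b$, then $b$ is a {\em $c$-neighbour} of $a$ in $w$. Each agent is her own $c$-neighbour. In items~2 and~3, agent $a$ has the same neighbours in any two related worlds. It follows that these items do define refinements. So does item~5, because $\sim^\Omega$ is stable and the union is therefore not empty.

In the running example, Ann becomes aware of Cal after protocol $\gamma=\{\iota^+\}$ and of Dee after protocol $\{\gamma^+\}$.

For $x=c_1\dots c_n$, an {\em $x$-path} in $w$ is a chain of links $a_0\aw^{c_1}_w a_1\aw^{c_2}_w\dots\aw^{c_n}_w a_n$. The {\em aware end} of a link is its first agent if the step is $\delta^+$ and its second agent if the step is $\delta^-$. Given worlds $w$ and $u$, a $\delta^\pm$-link in either of them is {\em shared} if $w\sim^\delta_b u$ for its aware end $b$. A path is shared if all its links are. A shared path exists in both worlds.

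\begin{lemma}\label{paths}
Let $y$ and $z$ be words of bounded steps and $w,u\in P_a$. Then $w\sim^{yz}_a u$ iff each $y$-path from $a$, in $w$ or in $u$, is shared and ends at an agent $b$ such that $w\sim^z_b u$.
\end{lemma}
\begin{proof}
If $y$ has at most one step, this restates Definition~\ref{protocol semantics}. The general case follows by induction on the length of $y$, because each link can be prolonged to a path by reflexivity and each shared link exists in both worlds.
\end{proof}

\begin{lemma}\label{limits}
Let $\lambda\in\{\infty,\Omega\}$.
\begin{enumerate}
\item Refinement $\sim^\lambda$ is stable, and ${\sim^\Omega_a}\subseteq{\sim^\infty_a}\subseteq{\sim^\gamma_a}$ for each bounded $\gamma$.
\item Let $w\sim^\lambda_a u$ and let $x$ be a word, without the steps $\Omega^\pm$ if $\lambda=\infty$. Then each $x$-path from $a$, in $w$ or in $u$, is shared and ends at an agent $b$ such that $w\sim^\lambda_b u$.
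\end{enumerate}
\end{lemma}
\begin{proof}
Since $\sim^\Omega$ is stable, it is contained in $\sim^\infty$. Suppose that $b$ is present throughout the $\sim^\infty_a$-class $U$ of $w$. For each $u\in U$ and each stable $\equiv$, the $\equiv_a$-class of $u$ lies in $U$, so it is also the $\equiv_b$-class of $u$. Hence, $U$ is the $\sim^\infty_b$-class of $w$. Thus, $\sim^\infty$ is stable.

Call a step $\delta^\pm$ {\em $\lambda$-tame} if ${\sim^\lambda_b}\subseteq{\sim^\delta_b}$ for all $b$. Consider a link with such a step, in $w$ or in $u$. Its other end is a $\lambda^+$-neighbour of its aware end. By stability, if $w\sim^\lambda u$ holds for one end, then it holds for both, and the link is shared. This proves item~2 for words of $\lambda$-tame steps. Hence, by Lemma~\ref{paths}, if all steps in the words of a bounded $\gamma$ are $\infty$-tame, then so is $\gamma^\pm$. By induction, all bounded steps are $\infty$-tame. Both items follow.
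\end{proof}

Let $M^\gamma$ be the model $M$ with $\sim$ replaced by $\sim^\gamma$. Lemma~\ref{limits} explains the name of protocol $\infty$. Repeat the round of two-way conversation $\{\iota^+,\iota^-\}$ transfinitely, taking intersections at limit stages. By the lemma, applied to each intermediate model, all stages contain $\sim^\infty$. A stage that the round leaves unchanged is stable. Therefore, the process ends exactly at $M^\infty$.

\section{Syntax and Semantics}

The language $\Phi$ is given by the grammar
$$
\phi:=p\mid\neg\phi\mid\phi\to\phi\mid\K_\gamma\phi\mid\dia{c}\phi\mid\CK_\gamma\phi,
$$
where $\gamma$ is a protocol and $c$ is a step. We write $\dia{c_1\dots c_n}\phi$ for $\dia{c_1}\dots\dia{c_n}\phi$, so $\dia\epsilon\phi$ is $\phi$.

\begin{definition}\label{sat}
For $a\in P_w$, the relation $w,a\Vdash\phi$ has the usual Boolean clauses, and
\begin{enumerate}
\item $w,a\Vdash p$ if $(a,w)\in\pi(p)$,
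\item $w,a\Vdash\K_\gamma\phi$ if $u,a\Vdash\phi$ whenever $w\sim^\gamma_a u$,
\item $w,a\Vdash\dia c\phi$ if $w,b\Vdash\phi$ for some $c$-neighbour $b$ of $a$ in $w$,
\item $w,a\Vdash\CK_\gamma\phi$ if $\phi$ holds at each pair reachable from $(w,a)$ by zero or more moves of two kinds: from $(u,b)$ to $(u,b')$, where $b'\in P_u$, and from $(u,b)$ to $(u',b)$, where $u\sim^\gamma_b u'$.
\end{enumerate}
\end{definition}

We use the abbreviations
$$
\R_\gamma\phi:=\dia{\gamma^+}\phi,\qquad \E\phi:=\R_\Omega\phi,\qquad \D_\gamma\phi:=\K_\gamma\E\phi .
$$
Formula $\E\phi$ says that some agent present has property $\phi$. Thus, $\R_\gamma$ and $\D_\gamma$ express de re and de dicto awareness after $\gamma$. The modalities $\K$, $\R$, and $\D$ of~\cite{np25} are $\K_\iota$, $\R_\iota$, and $\D_\iota$. Formula $\dia{\gamma^-}\phi$ says that, after $\gamma$, someone with property $\phi$ is aware of the current agent. Modality $\CK_\gamma$ is common knowledge, after $\gamma$, among whoever is present.

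Dynamic modalities are definable. For bounded protocols, let $\epsilon*\gamma=\gamma$, let $(\delta^\pm x)*\gamma=(\delta*\gamma)^\pm(x*\gamma)$, and let $\delta*\gamma=\bigcup_{x\in\delta}x*\gamma$. If one of $\delta$ and $\gamma$ is $\Omega$, let $\delta*\gamma=\Omega$. In the remaining cases, let $\delta*\gamma=\infty$. Formula $[\gamma!]\phi$ is obtained from $\phi$ by replacing the protocol $\delta$ of each modality with $\delta*\gamma$.

\begin{lemma}
Formula $[\gamma!]\phi$ holds at $(w,a)$ in $M$ iff $\phi$ holds at $(w,a)$ in $M^\gamma$.
\end{lemma}
\begin{proof}
It suffices to show that $\sim^\delta$ in $M^\gamma$ is $\sim^{\delta*\gamma}$ in $M$. For bounded protocols, this follows by induction from Definition~\ref{protocol semantics}. For the other cases, use item~1 of Lemma~\ref{limits}. Since ${\sim^\Omega}\subseteq{\sim^\gamma}\subseteq{\sim}$, the two models have the same $\sim^\Omega$. If $\gamma\ne\Omega$, they have the same stable refinements, and so the same $\sim^\infty$. Finally, by the inclusions of that item, no protocol changes $M^\Omega$ and no bounded protocol changes $M^\infty$.
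\end{proof}

In particular, $\Phi$ can describe the outcome of any finite sequence of rounds of asking, telling, or both.

\section{Axiomatisation}

The axioms need to say when one protocol reveals the outcome of another. To this end, we assign a set of words $\sigma(\gamma)$ to each protocol and a set of words $\rho(c)$ to each step. Informally, $\sigma(\gamma)$ lists the paths whose ends reveal their knowledge under $\gamma$, and $\rho(c)$ lists the paths that must end at a $c$-neighbour.

\begin{definition}\label{scope}
For bounded protocols and words of bounded steps,
\begin{align*}
\sigma(\epsilon)&=\{\epsilon\}, &
\sigma(\gamma)&=\textstyle\bigcup_{x\in\gamma}\sigma(x),\\
\rho(\gamma^+)&=\sigma(\gamma)\cup\{x\delta^+\mid x\delta\subseteq\sigma(\gamma)\}, &
\rho(\gamma^-)&=\{\bar y\mid y\in\rho(\gamma^+)\},\\
\sigma(\gamma^+x)&=\rho(\gamma^+)\,\sigma(x), &
\sigma(\gamma^-x)&=\rho(\gamma^-)\,(\sigma(x)\cup\sigma(\gamma)).
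\end{align*}
The sets $\sigma(\infty)=\rho(\infty^\pm)$ consist of all words without $\Omega^\pm$, and $\sigma(\Omega)=\rho(\Omega^\pm)$ consist of all words. For any word $x$ and any protocols $\delta$ and $\gamma$, we write $x\delta\preceq\gamma$ if either $\delta$ is bounded and $x\delta\subseteq\sigma(\gamma)$, or $\delta\in\{\infty,\Omega\}$ and $x\delta^+\in\sigma(\gamma)$.
\end{definition}

Call a set of words {\em closed} if it is nonempty and closed under deleting steps from words. A direct induction shows that all sets $\sigma(\gamma)$ and $\rho(c)$ are closed, that $c\in\rho(c)$, and that $\gamma\subseteq\sigma(\gamma)$ for bounded $\gamma$.

An {\em alphabet} is a finite set $\Sigma$ of bounded steps such that $\iota^+\in\Sigma$, the set $\Sigma$ is closed under converse, and $\delta\subseteq\Sigma^*$ whenever $\delta^+\in\Sigma$. For $\gamma\subseteq\Sigma^*$ and $c\in\Sigma$, the sets $\sigma(\gamma)\cap\Sigma^*$ and $\rho(c)\cap\Sigma^*$ satisfy the recursion of Definition~\ref{scope} with $\delta^+$ restricted to $\Sigma$. Hence, they are finite and computable, and the length of their words is at most exponential in the size of $\gamma$ or $c$. In particular, relation $\preceq$ is decidable.

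The axioms are the propositional tautologies and the following:
\begin{enumerate}
\item Truth: $\K_\gamma\phi\to\phi$,
\item Negative Introspection: $\neg\K_\gamma\phi\to\K_\gamma\neg\K_\gamma\phi$,
\item Distributivity: $\K_\gamma(\phi\to\psi)\to(\K_\gamma\phi\to\K_\gamma\psi)$,
\item Self-Awareness: $\phi\to\dia c\phi$,
\item Unawareness of Falsehood: $\neg\dia c\bot$,
\item Disjunctivity: $\dia c(\phi\vee\psi)\to\dia c\phi\vee\dia c\psi$,
\item Converse: $\dia c\neg\dia{\bar c}\phi\to\neg\phi$,
\item Fixed Point: $\CK_\gamma\phi\to\phi\wedge\neg\E\neg\CK_\gamma\phi\wedge\K_\gamma\CK_\gamma\phi$,
\item Introduction: $\dia x\R_\delta\phi\to\R_\gamma\phi$, where $x\delta\preceq\gamma$,
\item Report: $\dia x\K_\delta\phi\to\K_\gamma\dia x\phi$, where $x\delta\preceq\gamma$.
\end{enumerate}
Axioms 1--6 are indexed versions of axioms from~\cite{np25}, and axioms 7 and 8 are standard. The last two describe communication. Suppose that $\gamma$ lets an agent learn what the agents at the ends of her $x$-paths know after $\delta$. By the Introduction axiom, she becomes aware of everyone of whom they are aware. By the Report axiom, if one of them knows that he has property $\phi$, then she learns that an $x$-path leads to someone with that property.

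The relation $\vdash\phi$ means that $\phi$ is derivable by the Modus Ponens, Necessitation, Monotonicity, and Induction rules:
$$
\frac{\phi,\ \phi\to\psi}{\psi}\qquad
\frac{\phi}{\K_\gamma\phi}\qquad
\frac{\phi\to\psi}{\dia c\phi\to\dia c\psi}\qquad
\frac{\psi\to\phi\wedge\neg\E\neg\psi\wedge\K_\gamma\psi}{\psi\to\CK_\gamma\phi}.
$$
A set of formulae is consistent if no conjunction of its elements is refutable.

\section{Soundness}

\begin{theorem}[soundness]\label{soundness}
If $\vdash\phi$, then $\phi$ holds at each pair $(w,a)$ with $a\in P_w$ in each epistemic model.
\end{theorem}

Only the Introduction and Report axioms need an argument. Both follow at once from Definition~\ref{sat} and Lemma~\ref{key} below.

\begin{lemma}\label{bounded}
Let $\gamma$ be bounded.
\begin{enumerate}
\item If $w\sim^\gamma_a u$ and $y\in\sigma(\gamma)$, then $w\sim^y_a u$.
\item If $w\sim^\gamma_a u$ and $y\in\rho(\gamma^+)$, then each $y$-path from $a$, in $w$ or in $u$, is shared.
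\item If $c=\gamma^\pm$ and $y\in\rho(c)$, then each $y$-path from $a$ ends at a $c$-neighbour of $a$.
\end{enumerate}
\end{lemma}
\begin{proof}
First, we show that item~1 implies the other two items for the same $\gamma$. If $y\in\sigma(\gamma)$, item~2 follows from Lemma~\ref{paths}. If $y=x\delta^+$ and $x\delta\subseteq\sigma(\gamma)$, apply Lemma~\ref{paths} to $xz$ for each $z\in\delta$. The $x$-part of the path is shared and ends at an agent $b$ such that $w\sim^\delta_b u$, so the last link is shared too. By item~2, the end of a $y$-path from $a$ in $w$ is present throughout the $\sim^\gamma_a$-class of $w$. This gives item~3 for $\gamma^+$. Reversing the path gives it for $\gamma^-$.

We now prove item~1 by induction on the size of $\gamma$. It suffices to consider a single word $cx$, where $c=\delta^\pm$. Each element of $\sigma(cx)$ has the form $yz$, where $y\in\rho(c)$ and either $z\in\sigma(x)$, or $c=\delta^-$ and $z\in\sigma(\delta)$. Let $w\sim^{cx}_a u$, and consider a $y$-path from $a$ to $b$ in $w$ or in $u$. By item~3 for $\delta$, agent $b$ is a $c$-neighbour of $a$ in that world. Hence, $w\sim^x_b u$. Also, $w\sim^\delta_a u$ if $c=\delta^+$, and $w\sim^\delta_b u$ if $c=\delta^-$. By item~2 for $\delta$, applied to the path or to its reverse, the path is shared. By item~1 for $x$ or for $\delta$, we have $w\sim^z_b u$. Therefore, $w\sim^{yz}_a u$ by Lemma~\ref{paths}.
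\end{proof}

\begin{lemma}\label{key}
If $x\delta\preceq\gamma$ and $w\sim^\gamma_a u$, then each $x$-path from $a$ in $w$ is also a path in $u$, and it ends at an agent $b$ such that $w\sim^\delta_b u$.
\end{lemma}
\begin{proof}
If $\gamma$ is bounded, apply item~1 of Lemma~\ref{bounded} and Lemma~\ref{paths} to $xz$ for each $z\in\delta$. Otherwise, apply Lemma~\ref{limits}.
\end{proof}

\section{Completeness}

Fix a formula $\phi_0$. Let $\Sigma$ be the least alphabet that contains $\gamma^+$ for each bounded protocol $\gamma$ in $\phi_0$. Let $\Sigma_\infty=\Sigma\cup\{\infty^+,\infty^-\}$ and $\Delta=\Sigma_\infty\cup\{\Omega^+,\Omega^-\}$. We write
$$
\sigma_\gamma=\sigma(\gamma)\cap\Delta^*,\qquad \rho_c=\rho(c)\cap\Delta^* .
$$
Thus, $\sigma_\infty=\Sigma_\infty^*$ and $\sigma_\Omega=\Delta^*$. Let $m$ be the greatest length of a word in $\rho_c$ for $c\in\Sigma$. Let $\mathcal L$ consist of $\sigma_\infty$, $\sigma_\Omega$, and all closed subsets of $\Sigma^{\le m}$. Then $\sigma_\gamma\in\mathcal L$ whenever $\gamma^+\in\Delta$. For $x\in L\in\mathcal L$, the {\em derivative} $L/x=\{y\mid xy\in L\}$ belongs to $\mathcal L$ and is a subset of $L$.

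\subsection{Frames}

A point of a frame stands for a world-agent pair. Frames have no presence relation and no transworld identity.

\begin{definition}\label{frame}
A frame is a set $S$ of points with a valuation of the variables, relations $\aw_c$ for $c\in\Delta$, and equivalence relations $\approx_L$ for $L\in\mathcal L$, such that
\begin{enumerate}
\item $\aw_c$ is reflexive and $\aw_{\bar c}$ is its converse,
\item if $N\subseteq L$, then ${\approx_L}\subseteq{\approx_N}$,
\item if $c\in L$, $s\approx_L s'$, and $s\aw_c t$, then there is $t'$ such that $s'\aw_c t'$ and $t\approx_{L/c}t'$.
\end{enumerate}
\end{definition}

The subformulae of $\phi_0$ are evaluated in a frame as follows. Formula $\K_\gamma\psi$ holds at $s$ if $\psi$ holds throughout the $\approx_{\sigma_\gamma}$-class of $s$. Formula $\dia c\psi$ holds at $s$ if, for some $y\in\rho_c$, a $y$-path leads from $s$ to a point where $\psi$ holds. Formula $\CK_\gamma\psi$ holds at $s$ if $\psi$ holds at each point reachable from $s$ through $\approx_{\sigma_\gamma}$ and the relations $\aw_c$.

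\subsection{From Frames to Models}

\begin{theorem}[realisation]\label{realisation}
If $\phi_0$ holds at a point of a finite or countable frame, then it holds at a world-agent pair of an epistemic model.
\end{theorem}

This subsection proves the theorem. Let $\phi_0$ hold at point $s_0$ of such a frame $S$.

For each positive step $c\in\Delta$, take a countably infinite set $\pos c$, disjoint from the others. Let $G$ be the free group on the union of these sets. We call its elements {\em seats}. Let $\pos{\bar c}$ consist of the inverses of the elements of $\pos c$. For words, let $\pos\epsilon=\{1\}$ and $\pos{xy}=\pos x\pos y$. For sets of words, take unions. Let $\lab(h)\in\Delta^*$ be the word of steps of the reduced form of $h\in G$. For each closed $L\subseteq\Delta^*$ and each $N\subseteq\Delta^*$,
\begin{equation}\label{free}
h\pos N\subseteq\pos L\quad\text{iff}\quad \lab(h)N\subseteq L .
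\end{equation}
The right-to-left direction holds because $h\in\pos{\lab(h)}$. For the other one, given $y\in N$, choose $g\in\pos y$ whose generators are distinct and do not occur in $h$. Then $\lab(hg)=\lab(h)y$. Since $hg\in\pos L$, this word is obtained from a word of $L$ by deleting steps. So, it belongs to $L$.

The next operation will describe whose presence follows from the pooled knowledge of a set of seats. For $Y\subseteq G$, let
$$
Y^\#=Y\cup\bigcup\{h\pos{\delta^+}\mid \delta^+\in\Sigma,\ h\pos\delta\subseteq Y\}\cup\bigcup\{h\pos{\infty^+}\mid h\pos{\Sigma^*}\subseteq Y\}.
$$
The operation is monotone and commutes with left multiplication. Furthermore,
\begin{equation}\label{sharp}
\pos{\sigma_\gamma}^\#=\pos{\rho_{\gamma^+}}\quad\text{for each }\gamma^+\in\Delta .
\end{equation}
For bounded $\gamma$, this follows from~\eqref{free} and Definition~\ref{scope}. The last union is then empty because $\sigma_\gamma$ is finite. For $\gamma\in\{\infty,\Omega\}$, the set $\pos{\sigma_\gamma}$ is a subgroup that contains $\pos{\Sigma_\infty}$, so the operation adds nothing to it.

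\begin{definition}
A {\bf\em row} is a function $r:G\to S$ that, for each $g\in G$ and $c\in\Delta$, maps $g\pos c$ onto the set of $\aw_c$-successors of $r(g)$ and takes each of these values infinitely often on $g\pos c$. Rows $r$ and $r'$ {\bf\em agree} on $Y\subseteq G$ if $r(h)\approx_N r'(h)$ whenever $N\in\mathcal L$ and $h\pos N\subseteq Y$.
\end{definition}

\begin{lemma}\label{rows}
There is a row $r_0$ such that $r_0(1)=s_0$. If $r$ is a row, $L\in\mathcal L$, and $r(g)\approx_L s$, then there is a row $r'$ that agrees with $r$ on $g\pos L$ and satisfies $r'(g)=s$.
\end{lemma}
\begin{proof}
We define rows by induction on the length of reduced forms. Call an element of $h\pos c$ a {\em $c$-child} of $h$ if it is longer than $h$. At most one element of $h\pos c$ is not a child. To build $r_0$, distribute the $\aw_c$-successors of $r_0(h)$ among the $c$-children of $h$, each infinitely often. The value at the exceptional element is also a successor, by item~1 of Definition~\ref{frame}.

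For the second statement, we may assume that $g=1$, because a left translate of a row is a row. Set $r'(1)=s$. We maintain the invariant
$$
r(h)\approx_{L/\lab(h)}r'(h)\quad\text{whenever }\lab(h)\in L .
$$
Suppose that $r'(h)$ is defined, and let $x=\lab(h)$. If $xc\notin L$, treat the $c$-children as for $r_0$. Otherwise, $x\in L$ and $c\in L/x$. By the invariant and item~3 of Definition~\ref{frame}, used in both directions, the $\aw_c$-successors of $r(h)$ and those of $r'(h)$ meet the same $\approx_{L/xc}$-classes. Row $r$ sends infinitely many $c$-children of $h$ into each of these classes. Among those children, distribute the successors of $r'(h)$ that lie in that class, each infinitely often.

The result is a row. If $N\in\mathcal L$ and $h\pos N\subseteq\pos L$, then $\lab(h)\in L$ and $N\subseteq L/\lab(h)$ by~\eqref{free}. So, $r(h)\approx_N r'(h)$ by the invariant and item~2 of Definition~\ref{frame}.
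\end{proof}

We now define the model. A {\em world} is a finite sequence $w=(r_0,Y_1,r_1,\dots,Y_k,r_k)$ in which $r_{i-1}$ and $r_i$ are rows that agree on $Y_i\subseteq G$. Let $r_w$ be its last row. The worlds form a tree, in which the edge from $w$ to its parent carries the set $Y_k$. Let
$$
I(w,u)=\bigcap Y,\qquad J(w,u)=\bigcap Y^\#,
$$
where $Y$ ranges over the sets on the simple path between $w$ and $u$. Both are $G$ if $w=u$. For each seat $g$, the conditions $g\in I(w,u)$ and $g\in J(w,u)$ define equivalence relations on worlds, and the first implies the second.

An {\em agent} is a pair that consists of a seat $g$ and a class of the relation $g\in J(w,u)$. She is present exactly in the worlds of that class. Thus, each world has exactly one agent at each seat. For the agent $a$ at seat $g$ of world $w$, let $w\sim_a u$ if $g\in I(w,u)$, and let $(a,w)\in\pi(p)$ if $p$ holds at $r_w(g)$. Informally, across an edge that carries $Y$, the agents at $Y$ keep their knowledge, the other agents at $Y^\#$ keep only their identity, and everyone else is replaced.

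\begin{lemma}\label{presence}
The agent at seat $h$ of $w$ is present in all worlds $u$ such that $Y\subseteq I(w,u)$ iff $h\in Y^\#$.
\end{lemma}
\begin{proof}
If $Y\subseteq I(w,u)$, then $Y^\#\subseteq J(w,u)$ by monotonicity. Conversely, the sequence $u=(w,Y,r_w)$ is a world such that $I(w,u)=Y$ and $J(w,u)=Y^\#$.
\end{proof}

\begin{lemma}\label{seats}
Let $a$ be the agent at seat $g$ of $w$.
\begin{enumerate}
\item If $\gamma\subseteq\Sigma^*$ or $\gamma\in\{\infty,\Omega\}$, then $w\sim^\gamma_a u$ iff $g\pos{\sigma_\gamma}\subseteq I(w,u)$.
\item If $c\in\Delta$, then the $c$-neighbours of $a$ in $w$ are the agents at the seats $g\pos{\rho_c}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{presence} and~\eqref{sharp}, item~1 for $\gamma$ implies item~2 for $\gamma^+\in\Delta$. It then implies item~2 for $\gamma^-$, because $\pos{\rho_{\gamma^-}}=\pos{\rho_{\gamma^+}}^{-1}$.

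For bounded protocols, we prove item~1 by induction. The cases of $\epsilon$ and of a set of words are immediate. By the induction hypothesis, item~2 of Definition~\ref{protocol semantics} for $\delta^+x$ says that $I(w,u)$ contains $g\pos{\sigma_\delta}$ and $g\pos{\rho_{\delta^+}}\pos{\sigma_x}$. The second set contains the first and is equal to $g\pos{\sigma_{\delta^+x}}$. For $\delta^-x$, the neighbours of $a$ occupy the same seats in $w$ and in $u$. So, item~3 of that definition says that $I(w,u)$ contains $g\pos{\rho_{\delta^-}}\pos{\sigma_x\cup\sigma_\delta}=g\pos{\sigma_{\delta^-x}}$.

For $\Omega$, both sides of item~1 say that $I(w,u)=G$.

For $\infty$, let $H$ be the subgroup $\pos{\sigma_\infty}$. The condition $gH\subseteq I(w,u)$ defines a refinement. By Lemma~\ref{presence} and~\eqref{sharp}, the agents present throughout a class of $a$ are those at the seats $gH$. All these seats have the same coset, so the refinement is stable. Hence, it is contained in $\sim^\infty$.

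Conversely, let $w\sim^\infty_a u$. By Lemma~\ref{limits}, the set $I(w,u)$ contains the seat of each agent whom $a$ reaches in $w$ by a path with steps in $\Sigma_\infty$. By item~2 for $c\in\Sigma$, and since $c\in\rho_c$, these seats include $g\pos{\Sigma^*}$. This is true for each such $u$. Thus, by Lemma~\ref{presence}, the agents at $g\pos{\infty^+}$ are $\infty^+$-neighbours of $a$. The same holds for every seat in place of $g$. Therefore, the paths from $a$ with steps in $\Sigma_\infty$ reach all of $gH$, and $gH\subseteq I(w,u)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{realisation}]
Map each pair $(w,a)$ to the point $r_w(g)$, where $g$ is the seat of $a$. The map preserves the variables. By item~2 of Lemma~\ref{seats} and the definition of a row, it sends the $c$-neighbours of $a$ in $w$ onto the ends of the paths from $r_w(g)$ with labels in $\rho_c$.

Let $\gamma^+\in\Delta$. If $w\sim^\gamma_a u$, then, by Lemma~\ref{seats}, each edge between $w$ and $u$ carries a superset of $g\pos{\sigma_\gamma}$. Hence, $r_w(g)\approx_{\sigma_\gamma}r_u(g)$. Conversely, let $r_w(g)\approx_{\sigma_\gamma}s$. Lemma~\ref{rows} gives a world $u=(w,g\pos{\sigma_\gamma},r')$ such that $r'(g)=s$, and $w\sim^\gamma_a u$ by Lemma~\ref{seats}.

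Thus, the map is a bounded morphism for the relations that interpret $\dia c$ and $\K_\gamma$. On both sides, $\CK_\gamma$ is interpreted by the reflexive transitive closure of the union of the relations for $\dia{\Omega^+}$ and $\K_\gamma$. By induction, a subformula of $\phi_0$ holds at a pair iff it holds at the image of that pair. So, $\phi_0$ holds for the agent at seat $1$ of the world $(r_0)$.
\end{proof}

\subsection{Canonical Frame}

The points of the canonical frame are the maximal consistent subsets of $\Phi$. Variable $p$ holds at $X$ if $p\in X$. Let $X\aw_c Y$ if $\dia c\psi\in X$ for each $\psi\in Y$. A finite $L\in\mathcal L$ is itself a bounded protocol, and we read $\sigma_\infty$ and $\sigma_\Omega$ as the protocols $\infty$ and $\Omega$. Let $X\approx_L Y$ if $X$ and $Y$ contain the same formulae of the form $\K_L\psi$.

We use the standard properties of canonical models of normal modal logics~\cite[Chapter~4]{brv01}. Namely, $\dia c\psi\in X$ iff some $\aw_c$-successor of $X$ contains $\psi$, and $\K_L\psi\in X$ iff each set in the $\approx_L$-class of $X$ contains $\psi$. Also, $X\approx_L Y$ iff $\{\psi\mid\K_L\psi\in X\}\subseteq Y$.

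\begin{lemma}\label{canonical}
The canonical frame is a frame. Furthermore, for $\gamma^+,c\in\Delta$,
\begin{enumerate}
\item $\vdash\K_\gamma\psi\leftrightarrow\K_{\sigma_\gamma}\psi$,
\item if $y\in\rho_c$ and a $y$-path leads from $X$ to $Y$, then $X\aw_c Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item~1 of Definition~\ref{frame} follows from the Self-Awareness and Converse axioms. If $N\subseteq L$, then $\epsilon N\preceq L$, so $\K_N\psi\to\K_L\psi$ is an instance of the Report axiom. This gives item~2 of the definition.

For item~3, let $c\in L$, $X\approx_L X'$, and $X\aw_c Y$. Write $N=L/c$. Any maximal consistent extension of
$$
\{\psi\mid\K_N\psi\in Y\}\cup\{\neg\chi\mid\dia c\chi\notin X'\}
$$
is a suitable point. Suppose that this set is inconsistent. Taking a conjunction and a disjunction, we find $\psi$ and $\chi$ such that $\K_N\psi\in Y$, $\dia c\chi\notin X'$, and $\vdash\psi\to\chi$. Then $\dia c\K_N\psi\in X$. Since $cN\preceq L$, the Report axiom gives $\K_L\dia c\psi\in X$. Hence, $\dia c\psi\in X'$, and $\dia c\chi\in X'$ by the Monotonicity rule. This is a contradiction.

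Item~1 of the lemma is trivial for $\infty$ and $\Omega$. For bounded $\gamma$, it follows from the Report axiom with $x=\epsilon$, because $\sigma_\gamma\subseteq\sigma(\gamma)$ and $\gamma\subseteq\sigma_\gamma\subseteq\sigma(\sigma_\gamma)$.

For item~2, by taking converses, we may assume that $c=\gamma^+$. It suffices to show that $\vdash\dia y\psi\to\R_\gamma\psi$. If $y=x\delta^+$ and $x\delta\preceq\gamma$, this is the Introduction axiom. Otherwise, $y\in\sigma(\gamma)$, so $y\iota\preceq\gamma$. Then it follows from the Self-Awareness and Introduction axioms and the Monotonicity rule.
\end{proof}

\begin{lemma}\label{finite}
If $\phi_0$ is consistent, then it holds at a point of a finite frame. The number of points is bounded by a tower of twos whose height is an elementary function of the size of $\phi_0$.
\end{lemma}
\begin{proof}
Let $\Psi$ consist of the formulae $\dia x\psi$, where $x\in\Sigma^{\le m}$ and $\psi$ is a subformula of $\phi_0$, and the formulae $\K_\gamma\CK_\gamma\psi$, where $\CK_\gamma\psi$ is a subformula of $\phi_0$. For finite $L\in\mathcal L$, define the {\em view} of a maximal consistent set $X$ by recursion on the greatest length of a word in $L$:
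$$
v_L(X)=\Big(\{\K_\gamma\psi\in X\cap\Psi\mid\sigma_\gamma\subseteq L\},\
\{(c,v_{L/c}(Y))\mid c\in L\cap\Sigma,\ X\aw_c Y\}\Big).
$$
Let $t_0(X)$ be the tuple of $X\cap\Psi$ and all these views. Let
$$
t_1(X)=\{t_0(Y)\mid Y\approx_{\sigma_\Omega}X\},\qquad
t_2(X)=\{t_1(Y)\mid Y\approx_{\sigma_\infty}X\}.
$$
Finally, let $t=(t_0,t_1,t_2)$, $v_{\sigma_\Omega}=(t_1,t_2)$, and $v_{\sigma_\infty}=t_2$.

\begin{claim}\label{views}
If $X\approx_L X'$, then $v_L(X)=v_L(X')$. If $v_L(X)=v_L(X')$, then
\begin{enumerate}
\item[(a)] if $L$ is infinite, there is $X''\approx_L X$ such that $t(X'')=t(X')$,
\item[(b)] $v_N(X)=v_N(X')$ for each $N\subseteq L$ in $\mathcal L$,
\item[(c)] $X$ and $X'$ contain the same formulae $\K_\gamma\psi\in\Psi$ such that $\sigma_\gamma=L$.
\end{enumerate}
\end{claim}
\begin{proof}[Proof of Claim]
The first statement follows from items~2 and~3 of Definition~\ref{frame} and item~1 of Lemma~\ref{canonical}, by induction if $L$ is finite. For (a) with $L=\sigma_\Omega$, note that $t_0(X')\in t_1(X')=t_1(X)$. So, some $X''\approx_L X$ has the same $t_0$ as $X'$. It also has the same $t_1$ and $t_2$ by the first statement. If $L=\sigma_\infty$, then $t_1(X')\in t_2(X)$. So, some $Y\approx_L X$ has the same $t_1$ and $t_2$ as $X'$, and the previous case applies to $Y$ and $X'$. For finite $L$, statement (c) is immediate, and (b) follows by induction because $N/c\subseteq L/c$. For infinite $L$, both follow from (a).
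\end{proof}

Consider the structure whose points are the values of $t$. Let $t(X)\aw_c t(Y)$ whenever $X\aw_c Y$. Let $t(X)\approx_L t(Y)$ if $v_L(X)=v_L(Y)$. Variable $p$ holds at $t(X)$ if $p\in X\cap\Psi$.

This structure is a frame. Item~1 of Definition~\ref{frame} is inherited and item~2 is (b). For item~3, let $c\in L$, $X\aw_c Y$, and $v_L(X)=v_L(X')$. If $L$ is finite, the second component of the view gives $Y'$ such that $X'\aw_c Y'$ and $v_{L/c}(Y')=v_{L/c}(Y)$. If $L$ is infinite, apply item~3 in the canonical frame to $X$ and the set $X''$ given by (a).

The numbers $m$, $|\Psi|$, and $|\mathcal L|$ are elementary in the size of $\phi_0$, and the definition of $t$ nests $O(m)$ powersets. This gives the bound on the number of points. Note also that each value of a view, of $t_1$, or of $t_2$ is defined by a formula, in the sense that $X$ has this value iff $X$ contains the formula. Indeed, each value is determined by finitely many formulae of $\Psi$ and formulae $\dia c\chi$ or $\neg\K_L\neg\chi$, where $\chi$ defines a value introduced earlier. Hence, each set of points is defined by a formula.

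\begin{claim}
A subformula of $\phi_0$ holds at $t(X)$ iff it belongs to $X$.
\end{claim}
\begin{proof}[Proof of Claim]
We use induction. The atomic and Boolean cases are immediate.

Consider $\K_\gamma\psi$. If it belongs to $X$, use (c) and the Truth axiom. Otherwise, by Lemma~\ref{canonical}, some $Y\approx_{\sigma_\gamma}X$ omits $\psi$, and $t(Y)\approx_{\sigma_\gamma}t(X)$ by Claim~\ref{views}.

Consider $\dia c\psi$. If it belongs to $X$, then some $\aw_c$-successor of $X$ contains $\psi$, and $c\in\rho_c$. Conversely, suppose that $y\in\rho_c$, a $y$-path leads from $t(X)$ to $t(Y)$, and $\psi\in Y$. Each link of the path comes from a link of the canonical frame, and sets with the same value of $t$ agree on $\Psi$. If $c\in\Sigma$, then $\dia z\psi\in\Psi$ for each suffix $z$ of $y$. Going back along the path, we obtain $\dia y\psi\in X$. So, $\dia c\psi\in X$ by item~2 of Lemma~\ref{canonical}. If $c\notin\Sigma$, then $dc\in\rho_c$ for each step $d$ of $y$. By the same item, the formula $\dia c\psi\in Y$ itself passes back along the path to $X$.

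Consider $\CK_\gamma\psi$. By the Fixed Point axiom, its membership is preserved along each $\aw_c$, because $c\in\rho_{\Omega^+}$, and along $\approx_{\sigma_\gamma}$, because of (c). It also implies the membership of $\psi$. So, if it belongs to $X$, then it holds at $t(X)$. Conversely, let $\chi$ define the set of points at which $\CK_\gamma\psi$ holds. This set is closed under $\aw_{\Omega^+}$ and $\approx_{\sigma_\gamma}$, and $\psi$ holds throughout it. Hence, each maximal consistent set that contains $\chi$ also contains $\psi\wedge\neg\E\neg\chi\wedge\K_\gamma\chi$. Therefore, $\vdash\chi\to\CK_\gamma\psi$ by the Induction rule.
\end{proof}

By Lindenbaum's lemma, some maximal consistent set $X$ contains $\phi_0$. Then $\phi_0$ holds at $t(X)$.
\end{proof}

\begin{theorem}[completeness]\label{completeness}
If $\nvdash\phi$, then $w,a\nVdash\phi$ for some world $w$ and some agent $a\in P_w$ of an epistemic model.
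\end{theorem}
\begin{proof}
Apply Lemma~\ref{finite} and Theorem~\ref{realisation} to $\phi_0=\neg\phi$.
\end{proof}

\section{Complexity}

The class {\sc Tower} consists of the problems decidable in time bounded by a tower of twos of elementary height. Hardness is under elementary reductions~\cite{s16}. A {\em star-free expression} $f$ is built from $\varnothing$, $\epsilon$, $0$, and $1$ by union, complement, and concatenation. It denotes a language $\|f\|\subseteq\{0,1\}^*$. The equivalence of such expressions is {\sc Tower}-complete~\cite{s74,s16}. Using the Boolean operations, so is the problem of whether $\|f\|=\{0,1\}^*$.

\begin{theorem}\label{complexity}
Satisfiability of formulae of $\Phi$ in epistemic models is decidable and {\sc Tower}-complete. It is {\sc Tower}-hard for formulae whose only modalities are $\R$ and $\K_\gamma$, where $\gamma$ is bounded and is built from positive steps alone.
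\end{theorem}
\begin{proof}
By Theorem~\ref{soundness}, Lemma~\ref{finite}, and Theorem~\ref{realisation}, a formula is satisfiable iff it holds in a frame within the bound of Lemma~\ref{finite}. Inspecting all such frames gives the upper bound.

For the lower bound, we construct a formula $\phi_f$ that is satisfiable iff $\|f\|=\{0,1\}^*$. A binary word will be spelt by a sequence of worlds. Each agent starts a clock at some position and tests the part of the word read since then. She hands over the right factor of a concatenation to her acquaintances. Let
$$
c=\iota^+,\qquad d=\{ccc\}^+,\qquad e=\{\{c\}^+\}^+,\qquad \alpha_n=\{c^nd\},\qquad\beta_n=\{c^ne\}.
$$
We have $\rho(c)=\{\epsilon,c\}$. Each step in a word of $\rho(d)$ has the form $\delta^+$, where $\delta\subseteq\{\epsilon,c,cc,ccc\}$. The words of $\rho(\{c\}^+)$ have length at most two, so each step in a word of $\rho(e)$ has the form $\delta^+$, where the words of $\delta$ have length at most two. Therefore,
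\begin{equation}\label{independent}
d\in\sigma(\alpha_n),\qquad e\notin\sigma(\alpha_n),\qquad e\in\sigma(\beta_n),\qquad d\notin\sigma(\beta_n).
\end{equation}

We use variables $\mathit{even}$, $\mathit{bit}$, and $\mathit{first}$ to describe a position. Variables $\mathit{go}$, $\mathit{on}$, and $\mathit{one}$ say that the clock starts now, has started, and started one position ago. Let
$$
\X_n\psi:=(\mathit{even}\to\K_{\alpha_n}(\neg\mathit{even}\to\psi))\wedge(\neg\mathit{even}\to\K_{\beta_n}(\mathit{even}\to\psi)).
$$
Let $\mathit{Clock}_n$ be the conjunction of
\begin{gather*}
\neg\X_n\mathit{bit},\qquad\neg\X_n\neg\mathit{bit},\qquad
\mathit{go}\to\mathit{on}\wedge\neg\mathit{one},\qquad
\mathit{first}\wedge\mathit{on}\to\mathit{go},\\
\mathit{on}\to\X_n(\mathit{on}\wedge\neg\mathit{go}),\qquad
\neg\mathit{on}\to\X_n(\mathit{on}\to\mathit{go}),\\
\mathit{go}\to\X_n\mathit{one},\qquad
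\neg\mathit{go}\to\X_n\neg\mathit{one},
\end{gather*}
and of $\theta\to\neg\R\neg\theta$ for $\theta\in\{\mathit{even},\neg\mathit{even},\mathit{bit},\neg\mathit{bit},\mathit{first}\}$.

Below, subexpressions are occurrences in $f$. A {\em role} is $f$ itself or the right factor of a concatenation. The {\em owner} of a subexpression is the smallest role that contains it or is equal to it. Let $n(f)$ be the size of $f$, and let $n(h)=n(r)-1$ if $r$ owns the concatenation $gh$. For each role $h$, take a variable $k_h$ and write $\Diamond_h\psi$ for $\R(\K k_h\wedge\psi)$. Let translation $T$ turn union into disjunction and complement into negation, and let
\begin{gather*}
T(\varnothing)=\bot,\qquad T(\epsilon)=\mathit{go},\qquad
T(0)=\mathit{one}\wedge\neg\mathit{bit},\qquad T(1)=\mathit{one}\wedge\mathit{bit},\\
T(gh)=\Diamond_h(\mathit{on}\wedge T(h)).
\end{gather*}
Finally, define
\begin{align*}
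\Theta_r&:=\K\Big(\mathit{Clock}_{n(r)}\wedge\bigwedge_{r\text{ owns }gh}\big((\Diamond_h\mathit{go}\leftrightarrow(\mathit{on}\wedge T(g)))\wedge\neg\Diamond_h\neg\Theta_h\big)\Big),\\
\phi_f&:=\Theta_f\wedge\mathit{first}\wedge\mathit{go}\wedge\K(\mathit{on}\to T(f)).
\end{align*}
The size of $\phi_f$ is polynomial in that of $f$.

\medskip\noindent$(\Rightarrow)$: Let $w_0,a\Vdash\phi_f$ and let $v_1\dots v_k$ be a binary word. The first two conjuncts of $\mathit{Clock}_{n(f)}$ give worlds $w_1,\dots,w_k$ such that, for agent $a$, variable $\mathit{even}$ alternates along $w_0,\dots,w_k$ and $\mathit{bit}$ has value $v_j$ in $w_j$. Moreover, $w_{j-1}$ and $w_j$ are related for $a$ by $\alpha_{n(f)}$ if $w_{j-1},a\Vdash\mathit{even}$, and by $\beta_{n(f)}$ otherwise.

Call an agent $b$ {\em $r$-good} if consecutive worlds are related for $b$ in the same pattern by $\alpha_{n(r)}$ and $\beta_{n(r)}$, agent $b$ agrees with $a$ on $\mathit{even}$ and $\mathit{bit}$ in these worlds, and $w_0,b\Vdash\Theta_r\wedge\mathit{first}$. Agent $a$ is $f$-good. For an $r$-good agent, all $w_j$ lie in one $\sim_b$-class, so the body of $\Theta_r$ holds in each of them. Hence, $\mathit{go}$ holds for her at no more than one index $i$. Variable $\mathit{on}$ holds exactly at the indices $j\ge i$, and nowhere if there is no such $i$. Among these indices, $\mathit{one}$ holds exactly at $i+1$.

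Let $b$ be $r$-good and let $r$ own $gh$. Suppose that, in some $w_j$, agent $b'$ is a $c$-neighbour of $b$ and satisfies $\K k_h$. By item~2 of Definition~\ref{protocol semantics}, she is a $c$-neighbour of $b$ in all these worlds, and they are related for her by $\alpha_{n(h)}$ and $\beta_{n(h)}$ in the required pattern. So, she satisfies $\K k_h$ in all of them. By $\Theta_r$, she is $h$-good.

We claim that, if $b$ is good for the owner of $g$, $w_i,b\Vdash\mathit{go}$, and $i\le j$, then
$$
w_j,b\Vdash T(g)\quad\text{iff}\quad v_{i+1}\dots v_j\in\|g\|.
$$
The proof is by induction, and only a concatenation $gh$ needs an argument. By the previous paragraph and the induction hypothesis for $h$, formula $T(gh)$ holds at $(w_j,b)$ iff there is $l\le j$ such that $w_l,b\Vdash\Diamond_h\mathit{go}$ and $v_{l+1}\dots v_j\in\|h\|$. The first condition is equivalent to $w_l,b\Vdash\mathit{on}\wedge T(g)$, that is, to $i\le l$ and $v_{i+1}\dots v_l\in\|g\|$. This proves the claim. Since $w_k,a\Vdash T(f)$, we obtain $v_1\dots v_k\in\|f\|$.

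\medskip\noindent$(\Leftarrow)$: Let $\|f\|=\{0,1\}^*$. By Theorem~\ref{realisation}, it suffices to give a countable frame. Let $E_0$ be the equivalence relation on binary words whose classes are $\{v,v0,v1\}$ for $v$ of even length. Let $E_1$ have the class $\{\epsilon\}$ and the classes $\{v,v0,v1\}$ for $v$ of odd length. The points are the triples $(v,r,x)$, where $r$ is a role and $v$ and $x$ are binary words. Relation $\aw_c$ consists of the loops and the links
$$
(v,r,x)\aw_c(v,h,xy),\quad\text{where $r$ owns $gh$ and $y\in\|g\|$}.
$$
Relation $\aw_{\bar c}$ is its converse, and all other steps are interpreted by the identity. Let $(v,r,x)\approx_L(v',r',x')$ if $(r,x)=(r',x')$, and $vE_0v'$ in case $d\in L$, and $vE_1v'$ in case $e\in L$. This is a frame. Item~3 of Definition~\ref{frame} holds because links do not depend on $v$ and each derivative of $L$ is a subset of $L$. By~\eqref{independent}, modality $\X_n$ moves from $v$ to $v0$ and $v1$.

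At $(v,r,x)$, let $\mathit{even}$, $\mathit{bit}$, and $\mathit{first}$ mean that $v$ has even length, ends in $1$, and is empty, respectively. Let $\mathit{go}$, $\mathit{on}$, and $\mathit{one}$ mean that $v=x$, that $x$ is a prefix of $v$, and that $v\in\{x0,x1\}$. Let $k_h$ mean that $h=r$. Then $\mathit{Clock}_n$ holds everywhere. By induction, if $r$ owns $g$, then $T(g)$ holds at $(xy,r,x)$ iff $y\in\|g\|$. Hence, $\Theta_r$ holds at all points with role $r$, and $\phi_f$ holds at $(\epsilon,f,\epsilon)$.
\end{proof}

Eliminating the abbreviations $[\gamma!]$ costs at most an exponential, so the theorem remains true if they are counted as primitive modalities. The proof also shows that Theorem~\ref{completeness} needs infinite populations. Let $f$ be the concatenation of two copies of the complement of $\varnothing$. Then $\phi_f$ is satisfiable. In any model of it, along a word of any length, agent $a$ has a different acquaintance whose clock starts at each position.

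\section{Undecidability}

The standard distributed knowledge of all agents present is the following modality:
$$
w,a\Vdash\All\phi\quad\text{if}\quad u,a\Vdash\phi\text{ for each world $u$ such that $w\sim_b u$ for all $b\in P_w$}.
$$
Unlike $\K_\Omega$, it allows world $u$ to contain additional agents. The group pools all that it knows, but it cannot rule out ghosts.

In the product of two preorders $(U,\le)$ and $(B,\sqsubseteq)$, bimodal formulae are evaluated at the pairs in $U\times B$. Modality $\Box_1$ follows $\le$ in the first coordinate and $\Box_2$ follows $\sqsubseteq$ in the second. \citet{gkwz05} proved that, if neither of two classes of transitive frames has a finite bound on depth, then the logic of their products is undecidable. In particular, satisfiability is undecidable in products of preorders and in products of finite preorders.

\begin{theorem}\label{undecidability}
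For the language with modalities $\K$, $\R$, $\D$, and $\All$, satisfiability is undecidable both in all epistemic models and in those with finitely many worlds and agents. Validity in the latter class is not recursively enumerable.
\end{theorem}
\begin{proof}
Let $\phi$ be a bimodal formula. Take a fresh variable $z$, and a fresh variable $p_\psi$ for each subformula $\Box_2\psi$. Let translation $*$ keep the variables and the Boolean connectives, with $(\Box_1\psi)^*=\All\psi^*$ and $(\Box_2\psi)^*=p_\psi$. Define
\begin{align*}
\Gamma&:=\bigwedge_{\Box_2\psi}\big((p_\psi\to\psi^*\wedge\neg\R\neg p_\psi)\wedge(\neg p_\psi\to\R\neg\psi^*)\big),\\
\hat\phi&:=\K(z\to\phi^*)\wedge\neg\D\neg(z\wedge\All\Gamma).
\end{align*}
We show that $\hat\phi$ is satisfiable iff $\phi$ is satisfiable in a product of preorders.

\medskip\noindent$(\Rightarrow)$: If $\hat\phi$ holds for agent $a$, then there is a world $w\in P_a$ in which all agents satisfy $z\wedge\All\Gamma$, and $w,a\Vdash\phi^*$. Write $u\le v$ if $u\sim_b v$ for each $b\in P_u$. This is a preorder, because $u\le v$ implies $P_u\subseteq P_v$. Let $U=\{u\mid w\le u\}$ and $B=P_w$. Each $b\in B$ has the same $\iota^+$-neighbours in all worlds of $U$, and they belong to $B$. Let $\sqsubseteq$ be the transitive closure of this neighbour relation. Formula $\Gamma$ holds throughout $U\times B$. Hence, $p_\psi$ holds at $(u,b)\in U\times B$ iff $\psi^*$ holds at $(u,b')$ for each $b'\sqsupseteq b$. By induction, a subformula $\psi$ holds at a pair of the product iff $\psi^*$ holds at that pair in the model. So, $\phi$ holds at $(w,a)$.

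\medskip\noindent$(\Leftarrow)$: Let $\phi$ hold at $(w,a)$ in the product of $(U,\le)$ and $(B,\sqsubseteq)$. We may assume that $w\le u$ for each $u\in U$ and, after adding an isolated point, that $|B|\ge2$. The worlds of the model are the elements of $U$ and a new world $o_b$ for each $b\in B$. The agents are the elements of $B$ and a ghost $g_u$ for each $u\in U$ such that $u\not\le w$. An agent $b\in B$ is present throughout $U$ and in each $o_{b'}$ such that $b'\sqsubseteq b$. One of her classes is $U\cup\{o_b\}$ and the others are singletons. Ghost $g_u$ is present exactly in the worlds $v\in U$ such that $u\le v$, and these form one class.

In each world of $U$, agent $b\in B$ is aware of exactly the agents $b'\sqsupseteq b$. At $u\in U$, modality $\All$ ranges over exactly the worlds $v\ge u$. Indeed, two different agents of $B$ together exclude all worlds outside $U$. If $u\not\le w$, then $g_u$ excludes each $v\not\ge u$, and if $u\le w$, there is no such $v$ in $U$. No agent present in $u$ excludes a world $v\ge u$.

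On $U\times B$, keep the given valuation and let $p_\psi$ hold where $\Box_2\psi$ does. Let $z$ hold for all agents in $w$ and nowhere else. Then $\psi$ and $\psi^*$ agree on $U\times B$, and $\Gamma$ holds there. Since $P_w=B$, we have $w,a\Vdash\hat\phi$.

\medskip
Both constructions preserve finiteness, which gives the two undecidability statements. Satisfiability in finite models is recursively enumerable. Since it is undecidable, validity in finite models is not recursively enumerable.
\end{proof}

\section{Conclusion}

Once awareness is read as knowledge of existence, its spread under unselective full-information communication follows from the dynamics of knowledge. The Introduction and Report axioms, added to standard modal principles, describe this spread completely, including awareness that arises by inference. The resulting logic is decidable even with common knowledge and exhaustive conversation. Pooling the knowledge of everyone present keeps it decidable if the participants learn that nobody else is there, and makes it undecidable if they do not. We leave open the decidability of $\Phi$ over finite populations, and of protocols that select contacts by their properties.

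\end{document}
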